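\documentclass[a4paper,10pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\ALCQI}{\ensuremath{\mathcal{ALCQI}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\Nogood}{\texttt{Nogood}}
\newcommand{\Witness}{\texttt{Witness}}

\begin{document}

\title{A One-Rule ExpTime Tableau Procedure for \ALCQI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\pagestyle{plain}
\maketitle

\begin{abstract}
We give a short, self-contained proof that a deterministic tableau procedure decides \ALCQI{} concept satisfiability w.r.t.\ general axioms, over arbitrary models, in time $2^{O(n)}$, even when numbers are written in binary. The procedure has one expansion rule, and the proof needs neither integer programming nor automata.
\end{abstract}

\section{Motivation and Brief Introduction}

A tableau for \ALCQI{} meets two obstacles. A number written in binary can require exponentially many neighbours, and an inverse role lets an element count its own parent. Ding~\cite{Ding07} outlines an ExpTime tableau procedure that treats the first obstacle by systems of integer inequalities, and the second by cut formulae and an adjustment of the child's numbers, called \emph{fine-tuning}.

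We show that fine-tuning overcomes both, if edges are created one at a time and each edge adjusts the numbers at \emph{both} of its ends. An element then has to remember only its type and one counter for each number restriction. This takes linearly many bits, which gives the time bound.

The result is the theorem of~\cite{Ding07}, with arbitrary general axioms, either coding of numbers, and running time $2^{O(n)}$. That paper defers the details of its algorithm to another one, so we specify a procedure in full and prove the theorem for it. We keep Ding's control structure of blocking, cached failures and restarts, and replace all the expansion and propagation rules by one rule and one failure test. No outside result is used. We first fix the problem.

\begin{definition}[Concepts]
A \emph{role} is a role name $P$ or its inverse $P^-$, and $(P^-)^-=P$. With $A$ a concept name, $R$ a role and $k\ge 0$ an integer, concepts are given by
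\[
C,D ::= \top \mid A \mid \neg C \mid C\sqcap D \mid C\sqcup D \mid \exists^{\ge k}R.C \mid \exists^{\le k}R.C .
\]
\end{definition}

\begin{definition}[Semantics]
An \emph{interpretation} $\I$ has a nonempty, possibly infinite domain $\Delta^\I$, a subset $A^\I$ for each concept name and a binary relation $P^\I$ for each role name. The relation $(P^-)^\I$ is the converse of $P^\I$. The symbols $\top,\neg,\sqcap,\sqcup$ denote the domain, complement, intersection and union. An element $x$ lies in $(\exists^{\ge k}R.C)^\I$, respectively $(\exists^{\le k}R.C)^\I$, iff at least $k$, respectively at most $k$, elements $y\in C^\I$ satisfy $(x,y)\in R^\I$.
\end{definition}

\begin{definition}[Satisfiability]
A \emph{general concept inclusion} (GCI) $C\sqsubseteq D$ holds in $\I$ if $C^\I\subseteq D^\I$. A concept $E$ is \emph{satisfiable} w.r.t.\ a finite set of GCIs if they all hold in some $\I$ with $E^\I\neq\emptyset$.
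\end{definition}

\section{Preliminaries and Notations}

Merge the GCIs into one axiom $\top\sqsubseteq G$, where $G$ is the conjunction of the concepts $\neg C\sqcup D$, and rewrite each $\exists^{\le k}R.C$ as $\neg\exists^{\ge k+1}R.C$. This enlarges the input by at most a constant factor. Let $n$ be the number of symbols in $E$ and $G$, with numbers in binary and each digit counted as a symbol. List the number restrictions occurring in $E$ and $G$, at any depth, as
\[
Q_i=\exists^{\ge k_i}R_i.C_i \qquad (i=1,\dots,m).
\]

\subsection{Types and States}

\begin{definition}[Types and States]
A \emph{type} is a set $t$ of subconcepts of $E$ and $G$ that contains $G$ and in which membership obeys the truth tables of $\top,\neg,\sqcap,\sqcup$. A \emph{state} is a tuple $\sigma=(t;d_1,\dots,d_m)$ of a type and integers $0\le d_i\le k_i$. An index $i$ is
\begin{itemize}
\item a \emph{demand} of $\sigma$ if $Q_i\in t$ and $d_i>0$;
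\item a \emph{clash} of $\sigma$ if $Q_i\notin t$ and $d_i=0$.
\end{itemize}
\end{definition}

The counter $d_i$ says how many more $R_i$-neighbours in $C_i$ would make $Q_i$ true. An element of type $t$ with no neighbours is in the \emph{initial state} $[t]=(t;k_1,\dots,k_m)$.

\subsection{The Effect of One Edge}

\begin{definition}[Fine-Tuning]
For a state $\sigma$, a role $R$ and a type $s$, the state $\sigma\ominus(R,s)$ is obtained from $\sigma$ by subtracting $1$ from every positive $d_i$ such that $R_i=R$ and $C_i\in s$.
\end{definition}

Consider an interpretation $\I$ in which each element $x$ has been assigned some type $t_x$. A \emph{link} of $x$ is a pair $(R,y)$ where $R$ is a role, possibly inverse, and $(x,y)\in R^\I$. For a finite set $F$ of links of $x$, put
\[
\st(x,F)=(t_x;d_1,\dots,d_m),\quad
d_i=\max\bigl(0,\;k_i-|\{y : (R_i,y)\in F,\ C_i\in t_y\}|\bigr).
\]
Thus $\st(x,\emptyset)=[t_x]$. If $(R,y)$ is a link of $x$ outside $F$, then $(R^-,x)$ is a link of $y$, and the definitions give
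\begin{equation}\label{eq:edge}
\begin{aligned}
\st(x,F\cup\{(R,y)\}) &= \st(x,F)\ominus(R,t_y),\\
\st(y,\{(R^-,x)\}) &= [t_y]\ominus(R^-,t_x).
\end{aligned}
\end{equation}
Both halves of the correctness proof come from~\eqref{eq:edge}.

\section{The Decision Procedure for \ALCQI}\label{sec:proc}

A \emph{tableau} is a binary tree labelled with states. It grows by the rule in Fig.~\ref{fig:rule}. The two children describe the two ends of a new edge: the first is the old element with one more neighbour, and the second is that neighbour. Both children must be developed.

\begin{figure}[ht]
\centering
\begin{tabular}{l@{\quad}l@{\quad}l}\hline
\emph{Edge rule:} & if & a leaf has label $\sigma$, with type $t$ and least demand $i$,\\
 & then & choose a type $s$ with $C_i\in s$, and add two children\\
 & & labelled $\sigma\ominus(R_i,s)$ and $[s]\ominus(R_i^-,t)$.\\ \hline
\end{tabular}
\caption{The expansion rule.}\label{fig:rule}
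\end{figure}

The procedure keeps two sets of states. \Nogood{} starts empty and is never reset. \Witness{} holds the labels already treated in the current tableau, and any further node with such a label is \emph{blocked}, that is, left unexpanded. A choice of $s$ in the edge rule is \emph{admissible} if neither of the two new labels is in \Nogood.

\begin{enumerate}
\item Choose a type $t_0$ with $E\in t_0$ and $[t_0]\notin\Nogood$. If there is none, answer \emph{unsatisfiable}. Otherwise empty \Witness{} and begin a new tableau with a single node labelled $[t_0]$.
\item If every label in the tableau is in \Witness, answer \emph{satisfiable}. Otherwise take the leftmost leaf whose label $\sigma$ is not in \Witness.
\item If $\sigma$ has a clash, or has a demand but no admissible choice, add $\sigma$ to \Nogood{} and restart at step~1.
\item Otherwise add $\sigma$ to \Witness. If $\sigma$ has a demand, apply the edge rule to the leaf with an admissible choice. Go to step~2.
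\end{enumerate}

The leaf in step~2 exists because the labels of inner nodes are in \Witness. Every choice takes the first suitable type in a fixed order, so the procedure is deterministic.

\begin{example}
Let $Q_1=\exists^{\ge1}P.\top$, $Q_2=\exists^{\ge1}P^-.\top$ and $Q_3=\exists^{\ge2}P^-.\top$, and take $E=\neg Q_2$ and $G=Q_1\sqcap\neg Q_3$. There are two types, $t$ without $Q_2$ and $s$ with $Q_2$. At the root $(t;1,1,2)$, choosing $t$ produces the child $(t;1,0,1)$, which has a clash and enters \Nogood. After the restart, choosing $s$ produces $(t;0,1,2)$ and $(s;1,0,1)$. The latter expands to $(s;0,0,1)$ and a blocked copy of itself, and the answer is \emph{satisfiable}. This tableau describes an infinite $P$-chain.
\end{example}

\section{Correctness}

\subsection{Completeness}

\begin{lemma}[Completeness]\label{lem:complete}
If $E$ is satisfiable w.r.t.\ $\top\sqsubseteq G$, the procedure does not answer \emph{unsatisfiable}.
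\end{lemma}

\begin{proof}
Take $\I$ with $G^\I=\Delta^\I$ and $E^\I\ne\emptyset$. For each element $x$, the subconcepts true at $x$ form a type $t_x$. Call the states $\st(x,F)$ \emph{realized}. We claim that no realized state enters \Nogood. Suppose that $\sigma=\st(x,F)$ is the first to do so.

If $d_i=0$ in $\sigma$, then $F$ exhibits at least $k_i$ distinct $R_i$-neighbours of $x$ in $C_i^\I$, so $Q_i\in t_x$. Hence $\sigma$ has no clash. By step~3 it must have a demand and no admissible choice.

Let $i$ be its least demand. Since $Q_i\in t_x$, the element $x$ has at least $k_i$ links $(R_i,y)$ with $C_i\in t_y$. Since $d_i>0$, one of them lies outside $F$. For this $y$, the choice $s=t_y$ produces two realized states, by~\eqref{eq:edge}. Neither is in \Nogood{} yet, so the choice is admissible. This contradiction proves the claim.

Now take $x\in E^\I$. The state $[t_x]=\st(x,\emptyset)$ is realized, so $t_x$ is always available in step~1. \qed
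\end{proof}

\subsection{Soundness}

\begin{lemma}[Soundness]\label{lem:sound}
If the procedure answers \emph{satisfiable}, then $E$ is satisfiable w.r.t.\ $\top\sqsubseteq G$.
\end{lemma}

\begin{proof}
Let $W$ be the final value of \Witness. By steps 2--4, $W$ contains the root label $[t_0]$, no state in $W$ has a clash, and each state in $W$ with a demand has an application of the edge rule whose two new labels lie in $W$.

We build an interpretation in stages. Each element $x$ receives a permanent type $t_x$ when it is created, and is put in $A^\I$ iff $A\in t_x$. The \emph{current state} of $x$ is $\st(x,F)$, where $F$ consists of all its links so far. We maintain the invariant that every current state lies in $W$.

Begin with one element $x_0$ of type $t_0$ and no edges. As long as some current state has a demand, \emph{serve} the oldest element $x$ in such a state, as follows. Let $i$ be the least demand, and let $s$ be the type chosen for this state in the tableau. Create an element $y$ of type $s$ and add $(x,y)$ to $R_i^\I$; if $R_i=P^-$, this means adding $(y,x)$ to $P^\I$. The only new links are $(R_i,y)$ at $x$ and $(R_i^-,x)$ at $y$. By~\eqref{eq:edge}, the current states of $x$ and $y$ are now the two labels produced by the rule, so the invariant is preserved.

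Counters never increase, and serving an element lowers one of its counters. Hence each element is served finitely often. An element has only finitely many older ones, so it cannot wait forever with a demand. It therefore reaches a state without demands, after which it gains no links.

Let $\I$ be the union of all stages. The final state of each $x$ has neither a demand nor a clash, which means that $Q_i\in t_x$ iff $d_i=0$. That is, for all $i$,
\begin{equation}\label{eq:truth}
Q_i\in t_x \iff |\{y : (x,y)\in R_i^\I,\ C_i\in t_y\}|\ge k_i .
\end{equation}
It follows by induction on subconcepts $C$ that $C^\I=\{x : C\in t_x\}$. For concept names this holds by construction, for the Boolean constructors by the definition of a type, and for $Q_i$ by~\eqref{eq:truth} and the induction hypothesis for $C_i$. Every type contains $G$, and $E\in t_0$. So $G^\I=\Delta^\I$ and $x_0\in E^\I$. \qed
\end{proof}

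\section{Complexity}

\begin{lemma}[Termination]\label{lem:time}
The procedure halts in time $2^{O(n)}$.
\end{lemma}

\begin{proof}
A state is described by one bit for each subconcept and, for each $i$, as many bits as $k_i$ has digits. Each subconcept has its own principal symbol in $E$ or $G$, which is not a digit, so $n$ bits suffice. There are thus at most $2^n$ states and at most $2^n$ types.

Steps 1 and 4 create only labels outside \Nogood, and \Nogood{} changes only at a restart. Each restart therefore adds a new state to it, and there are at most $2^n$ restarts. Within one tableau, each execution of step~4 adds a new state to \Witness. So step~4 runs at most $2^n$ times per tableau, and a tableau has at most $2^{n+1}+1$ nodes. Altogether $2^{O(n)}$ steps are executed. Each can be carried out in time $2^{O(n)}$ by searching through the tableau, the types and the two sets. \qed
\end{proof}

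Lemmas~\ref{lem:complete}--\ref{lem:time} together prove the result.

\begin{theorem}
The tableau procedure of Section~\ref{sec:proc} decides satisfiability of \ALCQI{} concepts w.r.t.\ finite sets of GCIs in deterministic time $2^{O(n)}$. In particular it runs in ExpTime, whether the input numbers are coded in unary or in binary.
\end{theorem}

\section{Summary and Related Work}

The ExpTime bound is known; what this paper offers is the proof. De~Giacomo~\cite{DeG95} obtained the bound for unary numbers, and Tobies~\cite[Sect.~4.5]{Tob01} for binary numbers.

Tobies's proof is the closest to ours. It encodes tree-shaped models as binary trees with auxiliary nodes, builds a looping tree automaton whose states carry bounds on numbers of successors, and applies an emptiness test. The idea of trading exponential branching for bounded counters in the state comes from there, and our rule can be read as the transition relation of such an automaton. The saving is that a given model never has to be turned into a tree or encoded. Because $\st(x,F)$ is defined for every finite set of links, Lemma~\ref{lem:complete} works in the model as it stands, with any cycles, loops or infinite degrees it may have. The same identity~\eqref{eq:edge} then builds a model directly, with nothing to decode.

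Other ingredients are also borrowed. Types and the elimination of unrealizable ones go back to Pratt~\cite{Pra79}. Caching unsatisfiable labels to obtain ExpTime tableaux is due to Donini and Massacci~\cite{DM00}. Fine-tuning, and the use of \Nogood{} and \Witness{} with restarts, follow Ding~\cite{Ding07}, whose cut formulae are replaced here by the choice of a whole type. Building a model by repairing one defect at a time is the usual step-by-step method of modal logic~\cite{BRV01}.

A second family of proofs determines all neighbours of an element at once, by solving integer constraints. Ding and Haarslev~\cite{DH07} rely on Papadimitriou's result on integer programming~\cite{Pap81}. Nguyen~\cite{Ngu12} combines integer feasibility tests with global state caching for $\mathcal{SHIQ}$, and obtains ExpTime for unary numbers. Lu and Tan~\cite{LT24} give a simple elimination algorithm for a guarded two-variable logic that contains \ALCQI. Its elimination tests are integer systems, and its analysis uses the small-solution bounds of~\cite{ES06,Pap81}. Our procedure has no separate arithmetic problem to solve. A wrong choice of one neighbour is discovered, cached and avoided like any other failure.

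The bound also follows from work on the guarded two-variable fragment with counting. Kazakov~\cite{Kaz04} translates number restrictions into the three-variable guarded fragment and uses the upper bound for that fragment, while Pratt-Hartmann~\cite{PH07} reduces to exponentially large systems of linear constraints. The results in~\cite{Kaz04,LT24,Ngu12,PH07,Tob01} cover richer logics than ours, and~\cite{PH07} also covers finite satisfiability, which we do not treat.

In summary, one rule applied to both ends of an edge handles counting and inverse roles together. Its correctness is identity~\eqref{eq:edge}, used once in each direction, and its running time follows from the fact that a state fits in $n$ bits. The procedure enumerates types, and we make no claim about its practical efficiency.

\end{document}
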